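# A LONG-UPDATE PRIMAL-DUAL ALGORITHM FOR THE MONOTONE SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEM WITH ONE LANCZOS RUN PER UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known path-following bound for the monotone semidefinite linear complementarity problem of order $n$ is $O(\sqrt n\log(n\mu^0/\epsilon))$ Newton systems. We give a randomized long-update algorithm with $\lceil\log_2(n\mu^0/\epsilon)\rceil$ iterations. Each iteration runs the Lanczos process once, for a single Newton operator, and reuses the resulting directions to recenter in $O(n^{\omega+2}\log^6 n)$ expected operations. Here $\omega>2$ is an exponent of matrix multiplication, and operations are counted in exact real arithmetic. Suppose that the linear transformation of the problem and its adjoint can be evaluated in $O(n^\omega)$ operations, as Lyapunov and Stein transformations can. Then the total expected cost is $O(n^{\omega+2}\log^6 n\,\log(n\mu^0/\epsilon))$, so the cost per update is polynomially below the bound $O(n^{2\omega})$ for inverting one Newton matrix. The algorithm requires either a strictly feasible point near the central path or a bound on the trace of some solution.

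**MSC 2020.** 90C33, 90C22, 90C51.

**Keywords.** Semidefinite linear complementarity, long-update interior-point methods, Lanczos process, randomized algorithms, arithmetic complexity.

## 1. INTRODUCTION

Write $\mathbb S^n$ for the space of real symmetric $n\times n$ matrices, where $n\ge2$, and $N=n(n+1)/2$ for its dimension. Given a linear map $L:\mathbb S^n\to\mathbb S^n$ and a matrix $Q\in\mathbb S^n$, the semidefinite linear complementarity problem (SDLCP) asks for $X,Y\in\mathbb S^n$ with

$$Y-L(X)=Q,\qquad X\succeq0,\quad Y\succeq0,\quad XY=0. \tag{1}$$

Basic examples from control theory are the Lyapunov transformation $X\mapsto AX+XA^T$ and the Stein transformation $X\mapsto X-AXA^T$; see [6] for background.

Interior-point methods for monotone problems of this type go back to Kojima, Shindoh and Hara [9]. Achache and Boudiaf [1, Theorem 11] analyzed damped Nesterov–Todd (NT) steps. They obtained $O(n\log(n\mu^0/\epsilon))$ iterations for long updates of the barrier parameter and $O(\sqrt n\log(n\mu^0/\epsilon))$ for small updates. Self-regular proximities [14] and wide neighborhoods [2, 11] narrow or close the gap between the two kinds of update, but they retain the factor $\sqrt n$.

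Each of these iterations solves a linear system of order $N$. Let $T_L$ be the cost of evaluating $L$ and its adjoint $L^*$ at one matrix. The system can be solved in $O(n^{2\omega})$ operations by elimination, or in $O(n^2T_L+n^{\omega+2})$ operations by conjugate gradients on the normal equations.

Faster methods exist for special cases. For semidefinite programming (SDP) with $\Theta(n^2)$ constraints, Huang et al. [7] need about $n^{2\omega}+n^{9/2}$ operations in total, and the recent bounds of Song and Zhang [16] also give the exponent $9/2$ in this regime. For linear programming, Jiang, Kyng and Zöcklein [8] reduce the barrier parameter by a constant factor with one explicit matrix inversion, followed by nearly quadratic work.

Our purpose is to remove the factor $\sqrt n$ for every monotone SDLCP, and to do so without forming an inverse. We show that halving the barrier parameter and recentering costs, up to a factor $O(\log^6n)$ and in expectation, no more than the cheaper of the two bounds above for *one* Newton system (Theorem 11). For $T_L=O(n^\omega)$, the costs of halving the parameter compare as follows. Logarithms are omitted, and the last column uses the exponent announced in [13].

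| Method | Cost | $\omega=3$ | $\omega\downarrow 9/4$ |
|---|---|---|---|
| Small updates [1], elimination | $n^{2\omega+1/2}$ | $n^{6.5}$ | $n^{5}$ |
| Small updates [1], conjugate gradients | $n^{\omega+5/2}$ | $n^{5.5}$ | $n^{4.75}$ |
| [7], for SDP only | $n^{2\omega}+n^{9/2}$ | $n^{6}$ | $n^{4.5}$ |
| One dense inversion of order $N$ | $n^{2\omega}$ | $n^{6}$ | $n^{4.5}$ |
| **This paper** | $n^{\omega+2}$ | $n^{5}$ | $n^{4.25}$ |

To our knowledge the last bound is new even for sparse SDP with $\Theta(n^2)$ constraints (Corollary 13). Our iterations are not NT steps, which is why we count all arithmetic operations. The gain concerns problems whose Newton systems have no special fast solver. For SDP with few constraints, for example, the methods of [16] are faster.

The work closest to ours is [8]. Its scheme for linear programming takes a long update, bounds the new center in an $\ell_1$ norm, and finds that center by mirror steps with importance sampling. We follow this scheme, and Lemmas 1 and 4 below are matrix counterparts of estimates in [8]. The steps of [8] use a separable potential and the rows of an explicit inverse. We use the log-determinant barrier of the matrix interval $0\prec S\prec I$, together with a rule that discards large residuals. This permits steps along any well-spread tight frame of $\mathbb S^n$, in particular one built from Lanczos vectors. We also use random diagonal preconditioning [17], the randomized Hadamard transform [3], and the tree sampler with rejection of [4], which is adapted to SDP in [16].

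Section 2 introduces the central path and the search directions. Section 3 states the algorithm and derives its bounds. Section 4 lists some open questions.

We use the notation $\langle X,Y\rangle=\operatorname{Tr}(XY)$. The Frobenius, spectral and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. An *operation* is an exact real arithmetic operation, a comparison, a square root, or the drawing of a uniform or standard normal number. We fix any $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Inversion then also costs $O(k^\omega)$ [5]. Constants in $O(\cdot)$ depend only on the multiplication algorithm and on the proximity threshold $\tau$.

## 2. CENTRAL PATH AND SEARCH DIRECTIONS FOR SDLCP

For $X,Y\succ0$ and $\mu>0$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $XY/\mu$. The proximity of [1] is given by

$$\delta(XY,\mu)^2=\tfrac14\sum_{i=1}^n(\lambda_i+\lambda_i^{-1}-2).$$

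Fix $\tau\ge1$ and put $\rho=4\tau^2+2\ge6$. If $\delta(XY,\mu)\le\tau$, then every $\lambda_i$ lies in $[1/\rho,\rho]$, so that

$$\mu X^{-1}\preceq\rho Y,\qquad \langle X,Y\rangle\le\rho n\mu. \tag{2}$$

We make two assumptions.

**Hypothesis 1.** $L$ is monotone: $\langle L(X),X\rangle\ge0$ on $\mathbb S^n$.

**Hypothesis 2.** The starting pair $(X^0,Y^0)$, with $\mu^0=\langle X^0,Y^0\rangle/n$, is of one of the following kinds.

- (a) $X^0,Y^0\succ0$, $\;Y^0-L(X^0)=Q$ and $\delta(X^0Y^0,\mu^0)\le\tau$.
- (b) $X^0=Y^0=\zeta I$ with $\zeta>0$, and (1) has a solution $(\hat X,\hat Y)$ with $\operatorname{Tr}(\hat X+\hat Y)\le n\zeta$.

Case (a) is the setting of [1]. Case (b) does not require strict feasibility. For $0<\mu\le\mu^0$ define

$$Q_\mu=Q+\frac{\mu}{\mu^0}\big(Y^0-L(X^0)-Q\big),\qquad \mathcal A_\mu=\{(X,Y):Y-L(X)=Q_\mu\}.$$

In case (a) we have $Q_\mu=Q$. The set $\mathcal A_\mu$ contains a positive definite pair: $(X^0,Y^0)$ in case (a), and $\nu(X^0,Y^0)+(1-\nu)(\hat X,\hat Y)$ with $\nu=\mu/\mu^0$ in case (b). By [9], a monotone SDLCP with a positive definite feasible pair has, for each $\mu>0$, a unique positive definite feasible pair with $XY=\mu I$. We call this pair of $\mathcal A_\mu$ the *$\mu$-center*.

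We now describe one update. Let $\mu=(1-\theta)^j\mu^0$, where $0<\theta<1$ and $j\ge0$ is an integer. Let $(X,Y)\in\mathcal A_\mu$ be positive definite with $\delta(XY,\mu)\le\tau$, and let it equal $(X^0,Y^0)$ if $j=0$. Put $\mu_+=(1-\theta)\mu$, and let $P$ be the Cholesky factor with $PP^T=X/\sqrt\mu$. We seek the next pair in the form

$$X^+=\sqrt{\mu_+}\,P\bar XP^T,\qquad Y^+=\sqrt{\mu_+}\,P^{-T}\bar YP^{-1}. \tag{3}$$

Then $X^+Y^+/\mu_+$ is similar to $\bar X\bar Y$, and $(X^+,Y^+)\in\mathcal A_{\mu_+}$ is equivalent to

$$\bar Y-\bar L(\bar X)=\bar Q,\qquad\text{where}\quad \bar L(U)=P^TL(PUP^T)P,\quad \bar Q=\frac{P^TQ_{\mu_+}P}{\sqrt{\mu_+}}. \tag{4}$$

The map $\bar L$ is monotone, so $\mathcal M=\mathrm{id}+\bar L$ is invertible. When $XY=\mu I$, the operator $\mathcal M$ is the scaled NT operator of [1], up to an orthogonal change of basis.

Under (3), the $\mu_+$-center corresponds to a pair $(W_*,W_*^{-1})$. The following bound comes from the usual monotonicity argument; compare [8, 15] and, for infeasible starts, [18].

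**LEMMA 1.** *Put $\Gamma=3\rho^2n/\sqrt{1-\theta}$. Then $\Gamma\ge108n$ and $\operatorname{Tr}(2I+W_*+W_*^{-1})\le\Gamma$.*

*Proof.* For pairs $p=(X,Y)$ and $p'=(X',Y')$, set $[p,p']=\langle X,Y'\rangle+\langle X',Y\rangle$. This symmetric bilinear form is nonnegative on positive semidefinite pairs. If $p$ and $p'$ lie in the same set $\mathcal A_\mu$, monotonicity gives

$$2[p,p']\le[p,p]+[p',p']. \tag{5}$$

Let $p$ be the current pair and $p_c=(X_c,Y_c)$ the $\mu_+$-center. Then $[p,p]\le2\rho n\mu$ and $[p_c,p_c]=2n\mu_+$. We claim that

$$[p,p_c]\le2(\rho+1)n\mu. \tag{6}$$

In case (a) this follows at once from (5).

In case (b), write $p^0=(X^0,Y^0)$, $\hat p=(\hat X,\hat Y)$ and $\nu=\mu/\mu^0$. We have $[\hat p,\hat p]=0$ and $[p^0,\hat p]\le n\mu^0$. Hence the pair $p'=\nu p^0+(1-\nu)\hat p\in\mathcal A_\mu$ satisfies $[p',p']\le2n\mu$, and (5) yields

$$(1-\nu)[p,\hat p]\le[p,p']\le(\rho+1)n\mu.$$

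If $j\ge1$ then $\theta\le1-\nu$, and if $j=0$ then $[p,\hat p]\le n\mu$. In both cases $\theta[p,\hat p]\le(\rho+1)n\mu$. Now apply (5) to $p_c$ and $(1-\theta)p+\theta\hat p\in\mathcal A_{\mu_+}$, and drop the term $[\hat p,p_c]\ge0$:

$$2(1-\theta)[p,p_c]\le2n\mu_++(1-\theta)^2[p,p]+2\theta(1-\theta)[p,\hat p].$$

Division by $2(1-\theta)$ gives (6).

Finally, by (2), (3) and (6),

$$\operatorname{Tr}(W_*+W_*^{-1})=\frac{\langle X_c,\mu X^{-1}\rangle+\langle Y_c,X\rangle}{\sqrt{\mu\mu_+}}\le\frac{\rho\,[p,p_c]}{\sqrt{\mu\mu_+}}\le\frac{2\rho(\rho+1)n}{\sqrt{1-\theta}}.$$

Both assertions follow because $\rho\ge6$. □

For $W\succ0$ define the *residual*

$$R=W-\mathcal M^{-1}(W+W^{-1}-\bar Q). \tag{7}$$

This definition says exactly that $(\bar X,\bar Y)=(W-R,\,W^{-1}+R)$ satisfies (4). Our task is therefore to make $R$ small, and we want to do so without computing $\mathcal M^{-1}$.

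A *conjugate system* is a list of pairs $(U_i,V_i)$, $1\le i\le N$, such that $V_i=\mathcal M^*U_i$ and $V_1,\dots,V_N$ is an orthonormal basis of $\mathbb S^n$.

**LEMMA 2.** *With probability one, a single Lanczos run computes a conjugate system in $O(n^2T_L+n^{\omega+2})$ operations. If the matrix of $L$ is given, a conjugate system can also be computed in $O(n^{2\omega})$ operations.*

*Proof.* Identify $\mathbb S^n$ with $\mathbb R^N$ through its standard orthonormal basis, and put $\mathcal H=\mathcal M\mathcal M^*\succ0$. Draw a standard normal vector $u$ and a diagonal matrix $\Sigma$ with independent diagonal entries uniform on $(1,2)$. The operator $\Sigma\mathcal H$ is self-adjoint for the inner product $(U,U')=\langle\mathcal M^*U,\mathcal M^*U'\rangle$.

We first show that $u,\Sigma\mathcal Hu,\dots,(\Sigma\mathcal H)^{N-1}u$ are almost surely linearly independent. Their determinant is a polynomial in the entries of $u$ and $\Sigma$. To see that this polynomial is nonzero, it suffices to find one positive diagonal $\Sigma$ for which $\Sigma\mathcal H$ has distinct eigenvalues.

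We argue by induction on the leading principal submatrices $\Sigma_i$ and $\mathcal H_i$; the case $i=1$ is clear. Suppose that $\Sigma_i\mathcal H_i$ has distinct eigenvalues. They are positive, since both factors are positive definite. If the next diagonal entry of $\Sigma$ is zero, then $\Sigma_{i+1}\mathcal H_{i+1}$ is block triangular and has these eigenvalues together with $0$. By continuity, its eigenvalues remain distinct when that entry is small and positive. This completes the induction.

Now orthonormalize the $N$ vectors for $(\cdot,\cdot)$. By self-adjointness, this is done by the three-term recurrence of Lanczos [10]. Set $U_0=0$, let $U_1$ be the normalization of $u$, and let $U_{i+1}$ be the normalization of

$$\Sigma\mathcal HU_i-(\Sigma\mathcal HU_i,U_i)\,U_i-(\Sigma\mathcal HU_i,U_{i-1})\,U_{i-1}.$$

The matrices $V_i=\mathcal M^*U_i$ are then orthonormal. Each step applies $\mathcal M$ and $\mathcal M^*$ a bounded number of times, and by (4) each application costs $O(T_L+n^\omega)$.

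For the second assertion, form the matrix of $\bar L$ as a product of three $N\times N$ matrices, invert $\mathcal M^*$, and let the $V_i$ be the standard basis. □

The search directions are random mixtures of the $V_i$. Let $K=2^d$ be the least power of two with $K\ge N$, and let $(h_{ki})$ be the Walsh–Hadamard matrix of order $K$, with entries $\pm1$. Draw independent uniform signs $\sigma_1,\dots,\sigma_N$ and set

$$E_k=\frac1{\sqrt K}\sum_{i=1}^Nh_{ki}\sigma_iV_i,\qquad F_k=\frac1{\sqrt K}\sum_{i=1}^Nh_{ki}\sigma_iU_i\qquad(1\le k\le K). \tag{8}$$

The fast Hadamard transform computes all these matrices in $O(n^4\log n)$ operations. The columns of $(h_{ki})$ are orthogonal, so

$$\sum_k\langle H,E_k\rangle E_k=H\qquad\text{for all }H\in\mathbb S^n. \tag{9}$$

Moreover $\mathcal M^*F_k=E_k$. Hence, given $W$ and $W^{-1}$, each coefficient of the residual costs $O(n^2)$ operations:

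$$r_k:=\langle R,E_k\rangle=\langle E_k,W\rangle-\langle F_k,W+W^{-1}-\bar Q\rangle. \tag{10}$$

## 3. THE ALGORITHM AND ITS COMPLEXITY ANALYSIS

The recentering works with the variable $S=W(I+W)^{-1}$, which ranges over $0\prec S\prec I$. With each such $S$ we associate

$$W=(I-S)^{-1}-I,\qquad W^{-1}=S^{-1}-I,$$

$$Z=W-W^{-1}=(I-S)^{-1}-S^{-1},\qquad G=2I+W+W^{-1}=S^{-1}+(I-S)^{-1},$$

and the local norm given by $\|H\|_S^2=\operatorname{Tr}(GHGH)$. The matrices $S_*,Z_*,G_*$ are those belonging to $W_*$. By the definitions and Lemma 1,

$$\|Z\|\le\|Z\|_1\le\operatorname{Tr}G,\qquad \|Z_*\|\le\|Z_*\|_1\le\operatorname{Tr}G_*\le\Gamma. \tag{11}$$

The convex function $\beta(S)=-\log\det S-\log\det(I-S)$ has gradient $Z$. We measure progress by

$$\Phi(S)=\beta(S)-\beta(S_*)-\langle Z_*,S-S_*\rangle\ge0.$$

The algorithm never evaluates $\Phi$. We begin with three technical lemmas. The first is a standard self-concordance estimate [12].

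**LEMMA 3.** *If $\|H\|_S\le\frac12$, then $S^+=S-H$ satisfies $0\prec S^+\prec I$, its matrix $G^+$ satisfies $G^+\preceq2G$, and*

$$\Phi(S^+)\le\Phi(S)-\langle Z-Z_*,H\rangle+\|H\|_S^2.$$

*Proof.* Let $a_i$ and $b_i$ be the eigenvalues of $S^{-1}H$ and $(I-S)^{-1}H$, which are real. Since $\operatorname{Tr}(S^{-1}H(I-S)^{-1}H)\ge0$, we have

$$\sum_i(a_i^2+b_i^2)\le\|H\|_S^2\le\tfrac14.$$

Thus $S^+\succeq S/2$ and $I-S^+\succeq(I-S)/2$, which proves the first two claims. Using $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$, we get

$$\beta(S^+)-\beta(S)=-\sum_i\log(1-a_i)-\sum_i\log(1+b_i)\le-\langle Z,H\rangle+\|H\|_S^2.$$

Adding $\langle Z_*,H\rangle$ gives the last claim. □

**LEMMA 4.** *For $0\prec S\prec I$,*

$$\Phi(S)\le\|Z\|_1+\Gamma\qquad\text{and}\qquad\Phi(S)\le\langle R,Z-Z_*\rangle-\|R\|^2.$$

*Proof.* Convexity gives $\Phi(S)\le\langle Z-Z_*,S-S_*\rangle$. The first bound follows from (11) and $\|S-S_*\|_2\le1$.

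Let $x_i,u_i$ be the eigenvalues and orthonormal eigenvectors of $W$, and $y_j,v_j$ those of $W_*$. Put $c_{ij}=(u_i^Tv_j)^2$. For any scalar function $f$,

$$u_i^T\big(f(W)-f(W_*)\big)v_j=\big(f(x_i)-f(y_j)\big)u_i^Tv_j.$$

Therefore

$$\langle Z-Z_*,S-S_*\rangle=\sum_{i,j}c_{ij}\frac{(x_i-y_j)^2}{x_iy_j}\cdot\frac{1+x_iy_j}{(1+x_i)(1+y_j)}\le\sum_{i,j}c_{ij}\frac{(x_i-y_j)^2}{x_iy_j}.$$

The last sum equals $-\langle W-W_*,W^{-1}-W_*^{-1}\rangle$. Both $(W-R,W^{-1}+R)$ and $(W_*,W_*^{-1})$ satisfy (4), so monotonicity gives

$$0\le\langle W-W_*-R,\;W^{-1}-W_*^{-1}+R\rangle=\langle W-W_*,W^{-1}-W_*^{-1}\rangle+\langle R,Z-Z_*\rangle-\|R\|^2.$$

Together these inequalities prove the second bound. □

**LEMMA 5.** *Let $B\succeq0$, let $\xi_1,\dots,\xi_\ell$ be independent standard normal vectors, and let $0<\eta\le1$. Then*

$$\Pr\Big(\Big|\frac1\ell\sum_j\xi_j^TB\xi_j-\operatorname{Tr}B\Big|>\eta\operatorname{Tr}B\Big)\le2e^{-\ell\eta^2/8}.$$

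*Proof.* We may assume that $\operatorname{Tr}B=1$. Then $\xi_j^TB\xi_j$ is a convex combination of squares of standard normal variables. For $|x|\le\frac14$, Jensen's inequality gives

$$\mathbb E\,e^{x(\xi_j^TB\xi_j-1)}\le e^{-x}(1-2x)^{-1/2}\le e^{2x^2}.$$

Apply the Chernoff bound with $x=\pm\eta/4$. □

### 3.1. The algorithm

We use the parameters

$$\gamma^2=\frac{2\Gamma^2(d+5)}{K},\qquad\Lambda=18\Gamma^2+K\gamma^2,$$

$$J=\lceil48\Lambda\rceil\,\lceil\log_2\Gamma\rceil,\qquad\ell=128d^2\lceil\log_2(64JK)\rceil.$$

At the point $S$, the direction $E_k$ has the weight

$$w_k=q(E_k)+\gamma^2,\qquad\text{where}\quad q(H)=\|H\|_S^2+\langle Z,H\rangle^2.$$

The quadratic form $q$ is positive semidefinite, and one evaluation costs $O(n^\omega)$. We want to choose $k$ with probability $w_k/(2\Lambda)$. Computing all the weights would be too expensive, so we use a tree as in [4, 16].

*The sampler.* Take a complete binary tree with leaves $1,\dots,K$, and identify each node $v$ with the set of leaves below it. Draw independent standard normal numbers $\xi_{jk}$, for $j\le\ell$ and $k\le K$, and store

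$$C_{vj}=\sum_{k\in v}\xi_{jk}E_k. \tag{12}$$

At the point $S$, the total weight $w(v)=\sum_{k\in v}w_k$ of a node is estimated by

$$\hat w(v)=|v|\gamma^2+\frac1\ell\sum_{j=1}^{\ell}q(C_{vj}).$$

A call of the sampler descends from the root, choosing between the two children with probabilities proportional to $\hat w$. Suppose that it reaches the leaf $k$, and let $\pi_k$ be the product of the probabilities of the choices made. The sampler returns $k$ with probability $\min\{1,w_k/(2\Lambda\pi_k)\}$, and otherwise returns nothing.

In the algorithm below, $W$, $G$, $r_k$ and $w_k$ always refer to the current $S$.

```
Input: accuracy ε > 0; update parameter 0 < θ < 1; threshold τ ≥ 1;
       (X⁰, Y⁰) and μ⁰ as in Hypothesis 2.
begin
  X := X⁰;  Y := Y⁰;  μ := μ⁰;
  while nμ > ε do                                       (iteration)
    μ₊ := (1 − θ)μ;
    compute P, Q̄ and a conjugate system (Lemma 2);
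    repeat                                              (trial)
      form (8) and (12) with fresh random numbers;
      S := I/2;
      do J times                                        (step)
        if Tr G > 3Γ then
          S := S − (2S − I)/(4 Tr G);                   (shrinking step)
        else
          call the sampler;                             (sampling step)
          if it returns k and r_k² ≤ 2w_k then
            S := S − (r_k/(3w_k)) E_k;
      R := Σ_k r_k E_k;   X̄ := W − R;   Ȳ := W⁻¹ + R;
    until X̄ ≻ 0, Ȳ ≻ 0 and δ(X̄Ȳ, 1) ≤ τ;
    (X, Y) := (X⁺, Y⁺) from (3);   μ := μ₊;
end.
```

### 3.2. Complexity analysis

We first show that the steps are well defined, whatever the random numbers are.

**LEMMA 6.** *Throughout a trial, $0\prec S\prec I$, $\operatorname{Tr}G\le6\Gamma$ and $\Phi(S)\le7\Gamma$. At every sampling step, $\sum_kw_k\le\Lambda$.*

*Proof.* Initially $\operatorname{Tr}G=4n\le\Gamma$. Write each step as $S^+=S-H$.

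In a shrinking step, $2S-I$ commutes with $G$ and has spectral norm at most one. Hence $\|H\|_S\le\|G\|/(4\operatorname{Tr}G)\le\frac14$. The step moves each eigenvalue $s$ of $S$ towards $\frac12$, so it does not increase $\operatorname{Tr}G=\sum_s 1/(s(1-s))$.

In a sampling step that changes $S$,

$$\|H\|_S^2=\frac{r_k^2\|E_k\|_S^2}{9w_k^2}\le\frac{r_k^2}{9w_k}\le\frac29. \tag{13}$$

Lemma 3 then gives $0\prec S^+\prec I$ and $\operatorname{Tr}G^+\le2\operatorname{Tr}G\le6\Gamma$. The bound on $\Phi$ follows from Lemma 4 and (11).

By (9), $\sum_k\|E_k\|_S^2$ is the trace of the operator $H\mapsto GHG$ on $\mathbb S^n$. If $g_i$ are the eigenvalues of $G$, this trace is $\sum_{i\le j}g_ig_j\le(\operatorname{Tr}G)^2$. Also $\sum_k\langle Z,E_k\rangle^2=\|Z\|^2\le(\operatorname{Tr}G)^2$. At a sampling step $\operatorname{Tr}G\le3\Gamma$, so $\sum_kw_k\le18\Gamma^2+K\gamma^2=\Lambda$. □

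Call the array $\xi=(\xi_{jk})$ *accurate at $S$* if $|\hat w(v)-w(v)|\le w(v)/(4d)$ for all nodes $v$.

**LEMMA 7.** *Fix the directions $E_k$ and a point $S$ with $\operatorname{Tr}G\le3\Gamma$, independently of $\xi$. Then $\xi$ is accurate at $S$ with probability at least $1-1/(16J)$. For every $\xi$ that is accurate at $S$, the sampler returns each $k$ with probability exactly $w_k/(2\Lambda)$.*

*Proof.* The number $q(C_{vj})$ is a positive semidefinite quadratic form in $(\xi_{jk})_{k\in v}$, with trace $\sum_{k\in v}q(E_k)$. There are fewer than $2K$ nodes. By Lemma 5 with $\eta=1/(4d)$, accuracy fails with probability at most $4Ke^{-\ell/(128d^2)}\le1/(16J)$.

Suppose that $\xi$ is accurate. Then the sampler moves from a node $v$ to its child $v'$ with probability at least

$$\frac{1-\eta}{1+\eta}\cdot\frac{w(v')}{w(v)}\ge\Big(1-\frac1{2d}\Big)\frac{w(v')}{w(v)}.$$

Multiplying over the $d$ levels and using Lemma 6, we get $\pi_k\ge w_k/(2\Lambda)$. So $k$ is returned with probability $\pi_k\cdot w_k/(2\Lambda\pi_k)$. □

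By the *ideal sampler* we mean one that returns $k$ with probability $w_k/(2\Lambda)$, returns nothing otherwise, and does not use $\xi$. We now estimate the effect of one step on $\Phi$.

**THEOREM 8.** *Suppose that*

$$|\langle Z_*,E_k\rangle|\le\gamma\qquad\text{for all }k. \tag{14}$$

*With the ideal sampler, every step of a trial satisfies*

$$\mathbb E[\Phi(S^+)\mid S]\le\Big(1-\frac1{6\Lambda}\Big)\Phi(S).$$

*Proof.* Consider first a shrinking step, and put $t=\operatorname{Tr}G>3\Gamma$. If $x_i$ are the eigenvalues of $W$, then

$$\langle Z,2S-I\rangle=\sum_i\Big(x_i-\frac1{x_i}\Big)\frac{x_i-1}{x_i+1}=\sum_i\frac{(x_i-1)^2}{x_i}=t-4n.$$

By (11), $|\langle Z_*,2S-I\rangle|\le\Gamma$. Since $4n\le\Gamma/2$, it follows that

$$\langle Z-Z_*,2S-I\rangle\ge t-\tfrac32\Gamma\ge t/2.$$

By Lemma 3, the step lowers $\Phi$ by at least $\frac18-\frac1{16}=\frac1{16}$. By Lemma 6, $\frac1{16}\ge\Phi(S)/(112\Gamma)\ge\Phi(S)/(6\Lambda)$.

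Now consider a sampling step. Put $z_k=\langle Z-Z_*,E_k\rangle$ and $\mathcal I=\{k:r_k^2\le2w_k\}$. If an index $k\in\mathcal I$ is returned, then Lemma 3 and (13) give

$$\Phi(S^+)-\Phi(S)\le-\frac{r_kz_k}{3w_k}+\frac{r_k^2}{9w_k}\le-\frac{r_k(z_k-r_k)}{3w_k}.$$

For every other outcome $S^+=S$. Hence

$$\mathbb E[\Phi(S^+)\mid S]\le\Phi(S)-\frac1{6\Lambda}\sum_{k\in\mathcal I}r_k(z_k-r_k).$$

The discarded indices do no harm. Indeed, for $k\notin\mathcal I$, condition (14) gives

$$z_k^2\le2\langle Z,E_k\rangle^2+2\gamma^2\le2w_k<r_k^2,$$

so $r_k(z_k-r_k)<0$. By (9) and Lemma 4,

$$\sum_{k\in\mathcal I}r_k(z_k-r_k)\ge\sum_{k=1}^Kr_k(z_k-r_k)=\langle R,Z-Z_*\rangle-\|R\|^2\ge\Phi(S).\qquad\square$$

**LEMMA 9.** *If $\Phi(S)\le\Gamma^{-6}$, then $\bar X=W-R$ and $\bar Y=W^{-1}+R$ are positive definite, and $\delta(\bar X\bar Y,1)\le\frac34$.*

*Proof.* Let $s_1,\dots,s_{2n}$ be the eigenvalues of the two matrices

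$$B_1=S_*^{1/2}S^{-1}S_*^{1/2},\qquad B_2=(I-S_*)^{1/2}(I-S)^{-1}(I-S_*)^{1/2}.$$

Then $\Phi(S)=\sum_i\psi(s_i)$, where $\psi(s)=s^{-1}-1+\log s\ge0$. From $\psi'(s)=(s-1)/s^2$ we obtain $\psi(s)\ge(s-1)^2/8$ for $s\le2$, and $\psi(s)\ge\frac18$ for $s\ge2$. Consequently every $s_i$ is at most $2$, and

$$\|B_1-I\|+\|B_2-I\|\le4\sqrt{\Phi(S)}\le4\Gamma^{-3}.$$

The matrices $S_*^{-1}$ and $(I-S_*)^{-1}$ are bounded above by $G_*\preceq\Gamma I$. It follows that

$$\|W\|_2\le2\Gamma,\qquad\|W^{-1}\|_2\le2\Gamma,\qquad\|Z-Z_*\|\le4\Gamma^{-2}.$$

Lemma 4 and $\Phi\ge0$ imply $\|R\|\le\|Z-Z_*\|$. Hence $R_1=W^{-1/2}RW^{-1/2}$ and $R_2=W^{1/2}RW^{1/2}$ have norm at most $\eta:=8/\Gamma\le1/(2\sqrt n)$. In particular $\bar X,\bar Y\succ0$.

The product $\bar X\bar Y$ is similar to $(I-R_1)(I+R_2)$. Its eigenvalues are therefore of the form $v_i^2$ with $|v_i-1|\le\eta\le\frac12$. Thus

$$4\,\delta(\bar X\bar Y,1)^2=\sum_i(v_i-v_i^{-1})^2\le9n\eta^2\le\tfrac94.\qquad\square$$

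### 3.3. Iteration bounds

**LEMMA 10.** *Conditionally on the preceding computation, each trial passes its final test with probability greater than $\frac34$. A trial costs $O(\Gamma^2n^\omega\log^6\Gamma)$ operations.*

*Proof.* The matrix $Z_*$ and the basis $V_i$ are fixed before the signs in (8) are drawn. By Hoeffding's inequality and $\|Z_*\|\le\Gamma$,

$$\Pr(|\langle Z_*,E_k\rangle|>\gamma)\le2e^{-K\gamma^2/(2\Gamma^2)}=2e^{-(d+5)}\le\frac1{16K}.$$

So (14) holds with probability at least $\frac{15}{16}$. Fix signs for which it holds.

Consider first the trial with the ideal sampler. At $S=I/2$ we have $Z=0$, so $\Phi\le\Gamma$ by Lemma 4. By Theorem 8, after $J$ steps

$$\mathbb E\,\Phi\le\Gamma e^{-J/(6\Lambda)}\le\Gamma^{-7}.$$

By Markov's inequality and Lemma 9, this trial succeeds with probability at least $1-1/\Gamma\ge\frac{15}{16}$.

We now pass to the actual sampler. A sequence of sampler outcomes determines all points $S$ of the trial and the result of the test, because the updates do not involve $\xi$. Fix one of the finitely many sequences that the ideal trial can produce. By Lemma 7 and a union bound, with probability at least $\frac{15}{16}$ the array $\xi$ is accurate at all of the at most $J$ points where this sequence calls the sampler. For every such $\xi$, the sequence has the same probability in the actual trial as in the ideal one. Its actual probability is therefore at least $\frac{15}{16}$ times its ideal probability.

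Summing over the successful sequences and averaging over the signs, we obtain a success probability of at least $(15/16)^3>\frac34$.

For the cost, note that $d=O(\log n)$, $J=O(\Gamma^2\log^2\Gamma)$ and $\ell=O(\log^3\Gamma)$. Forming (8), and forming (12) from the leaves upwards, takes $O(n^4(\log n+\ell))$ operations. A step requires two inversions of order $n$, at most $2d\ell+1$ evaluations of $q$, and one evaluation of (10). It therefore costs $O(n^\omega\log^4\Gamma)$. The final residual costs $O(n^4)$ and the test costs $O(n^3)$. Adding these costs proves the bound. □

We can now state the main result.

**THEOREM 11.** *Assume Hypotheses 1 and 2, and let $\tau\ge1$ be fixed, $0<\theta<1$ and $0<\epsilon<n\mu^0$. With probability one, the algorithm stops after*

$$\left\lceil\frac{\log(n\mu^0/\epsilon)}{\log(1/(1-\theta))}\right\rceil$$

*iterations. It returns $X,Y\succ0$ with*

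$$\operatorname{Tr}(XY)\le\rho\epsilon,\qquad\|Y-L(X)-Q\|\le\frac{\epsilon}{n\mu^0}\,\|Y^0-L(X^0)-Q\|.$$

*In particular, the output is strictly feasible under Hypothesis 2(a). Each iteration computes one conjugate system, at a cost of $O(n^2T_L+n^{\omega+2})$ operations, or alternatively $O(n^{2\omega})$ if the matrix of $L$ is given. The expected number of further operations in an iteration is*

$$O\Big(\frac{n^{\omega+2}}{1-\theta}\,\log^6\frac n{1-\theta}\Big).$$

*Proof.* By (9) and (10), the matrix $R$ computed at the end of a trial is the residual (7). Hence $(\bar X,\bar Y)$ satisfies (4). When the test is passed, the pair (3) is positive definite, lies in $\mathcal A_{\mu_+}$, and satisfies $\delta(X^+Y^+,\mu_+)\le\tau$. By induction, every iteration starts in the situation of Section 2.

By Lemma 10, an iteration almost surely uses finitely many trials, and their expected number is at most $\frac43$. The matrices $P$, $\bar Q$ and (3) cost $O(n^3)$. The cost bounds now follow from Lemmas 2 and 10, since $\Gamma^2=O(n^2/(1-\theta))$.

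After $j$ iterations $\mu=(1-\theta)^j\mu^0$, which gives the iteration count. At termination $n\mu\le\epsilon$. The two estimates for the output follow from (2) and the definition of $Q_\mu$. □

**COROLLARY 12.** *Assume Hypotheses 1 and 2, and let $0<\epsilon\le n\mu^0/2$.*

1. *With $\theta=\frac12$, the algorithm takes $\lceil\log_2(n\mu^0/\epsilon)\rceil$ iterations, and its expected cost is*
$$O\Big(\big(n^2T_L+n^{\omega+2}\log^6n\big)\log\frac{n\mu^0}\epsilon\Big).$$
*The term $n^2T_L$ can be dropped if $L$ is a sum of a bounded number of given maps $X\mapsto AXB^T+BXA^T$ and of a given map with $O(n^\omega)$ nonzero coefficients. This covers monotone Lyapunov and Stein transformations.*

2. *If $L$ is given by its matrix and $1-\theta=n^{-(\omega-2)/2}$, the algorithm takes $\lceil\frac2{\omega-2}\log_n(n\mu^0/\epsilon)\rceil$ iterations, each of expected cost $O(n^{2\omega})$.*

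*Proof.* Both parts follow from Theorem 11. The structured maps in the first part have $T_L=O(n^\omega)$. In the second part, the recentering costs $O(n^{2\omega-(\omega-2)/2}\log^6n)=O(n^{2\omega})$. □

The cost bounds do not depend on the norm of $L$. A quadratic penalty therefore transfers them to SDP. Consider

$$\min\{\langle C,X\rangle:\mathcal BX=b,\ X\succeq0\},$$

where $\mathcal B:\mathbb S^n\to\mathbb R^m$ is given by its $z\ge m$ nonzero coefficients.

**COROLLARY 13.** *Suppose that $X^0\succ0$ and $y^0$ are given with $\mathcal BX^0=b$, $Y^0=C-\mathcal B^*y^0\succ0$ and $\delta(X^0Y^0,\mu^0)\le\tau$. For $0<\epsilon\le n\mu^0/2$, one can compute $X\succ0$ and $y$ with*

$$C-\mathcal B^*y\succ0,\qquad\|\mathcal BX-b\|\le\epsilon,\qquad\langle C,X\rangle-b^Ty\le2\epsilon$$

*in $O\big((n^2z+n^{\omega+2}\log^6n)\log(n\mu^0/\epsilon)\big)$ expected operations.*

*Proof.* Put $\lambda=2n\mu^0(1+\|y^0\|)^2/\epsilon^2$, $L=\lambda\mathcal B^*\mathcal B$ and $Q=Y^0-L(X^0)$. Hypotheses 1 and 2(a) hold, and $T_L=O(z+n^2)$. Run the algorithm with $\theta=\frac12$ and accuracy $\epsilon/\rho$.

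Let $e=\mathcal BX-b$ and $y=y^0-\lambda e$. Then $Y=C-\mathcal B^*y\succ0$, and

$$\lambda\|e\|^2=\langle X-X^0,Y-Y^0\rangle\le\langle X,Y\rangle+\langle X^0,Y^0\rangle\le2n\mu^0.$$

Thus $\|e\|\le\epsilon/(1+\|y^0\|)$. Finally,

$$\langle C,X\rangle-b^Ty=\langle X,Y\rangle+e^Ty^0-\lambda\|e\|^2\le2\epsilon.\qquad\square$$

For example, the SDP for the Lovász number of a graph on $n$ vertices has $C=-\mathbf 1\mathbf 1^T$, the constraint $\operatorname{Tr}X=1$, and one constraint $X_{ij}=0$ for each edge. Here $z=O(n^2)$, and $X^0=I/n$, $Y^0=2nI-\mathbf 1\mathbf 1^T$ is an admissible start. Corollary 13 gives the expected cost $O(n^{\omega+2}\log^6n\,\log(n/\epsilon))$ for every graph.

## 4. CONCLUSION AND FUTURE RESEARCH

For the monotone SDLCP, the $O(\sqrt n\log(n\mu^0/\epsilon))$ Newton systems of [1] can be replaced by $\lceil\log_2(n\mu^0/\epsilon)\rceil$ Lanczos runs and a randomized recentering of comparable expected cost. When $L$ and $L^*$ can be evaluated in $O(n^\omega)$ operations, halving the barrier parameter costs $O(n^{\omega+2}\log^6n)$ expected operations. This is below the cost of one dense inversion of order $N$.

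Three questions remain open. First, our analysis relies on exact orthogonality in the Lanczos recurrence, and it gives no bound in finite precision. Second, the algorithm stores $n^4$ numbers up to logarithmic factors, even when $L$ has a short description, and it would be useful to reduce this. Third, we do not know whether the same bounds can be attained deterministically.

## REFERENCES

[1] M. ACHACHE and N. BOUDIAF, *Complexity analysis of primal-dual algorithms for the semidefinite linear complementarity problem*, Rev. Anal. Numér. Théor. Approx., **40**, no. 2, pp. 95–106, 2011.

[2] W. AI and S. ZHANG, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim., **16**, pp. 400–417, 2005.

[3] N. AILON and B. CHAZELLE, *The fast Johnson–Lindenstrauss transform and approximate nearest neighbors*, SIAM J. Comput., **39**, pp. 302–322, 2009.

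[4] J. VAN DEN BRAND, Y.T. LEE, Y.P. LIU, T. SARANURAK, A. SIDFORD, Z. SONG and D. WANG, *Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances*, Proc. STOC, 2021.

[5] J.R. BUNCH and J.E. HOPCROFT, *Triangular factorization and inversion by fast matrix multiplication*, Math. Comp., **28**, pp. 231–236, 1974.

[6] M.S. GOWDA and Y. SONG, *On semidefinite linear complementarity problems*, Math. Program., **88**, pp. 575–587, 2000.

[7] B. HUANG, S. JIANG, Z. SONG, R. TAO and R. ZHANG, *Solving SDP faster: a robust IPM framework and efficient implementation*, Proc. FOCS, 2022.

[8] S. JIANG, R. KYNG and G. ZÖCKLEIN, *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403, 2026.

[9] M. KOJIMA, S. SHINDOH and S. HARA, *Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices*, SIAM J. Optim., **7**, pp. 86–125, 1997.

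[10] C. LANCZOS, *An iteration method for the solution of the eigenvalue problem of linear differential and integral operators*, J. Res. Nat. Bur. Standards, **45**, pp. 255–282, 1950.

[11] Y. LI and T. TERLAKY, *A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\operatorname{Tr}(X^0S^0)/\epsilon))$ iteration complexity*, SIAM J. Optim., **20**, pp. 2853–2875, 2010.

[12] Y. NESTEROV and A. NEMIROVSKII, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[13] OPENAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, github.com/openai/math, 2026.

[14] J. PENG, C. ROOS and T. TERLAKY, *Self-regular functions and new search directions for linear and semidefinite optimization*, Math. Program., **93**, pp. 129–171, 2002.

[15] F. PERMENTER, *A geodesic interior-point method for linear optimization over symmetric cones*, SIAM J. Optim., **33**, pp. 1006–1034, 2023.

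[16] Z. SONG and R. ZHANG, *Semidefinite programming faster than $n^{3.5}$*, arXiv:2612.33657, 2026.

[17] D.H. WIEDEMANN, *Solving sparse linear equations over finite fields*, IEEE Trans. Inform. Theory, **32**, pp. 54–62, 1986.

[18] S.J. WRIGHT, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.
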